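# Scheduling with Untrusted Predictions: The Trade-off Vanishes on Many Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

In non-clairvoyant scheduling with predictions, an algorithm that performs well on correct predictions normally pays for it on wrong ones. We ask whether this price depends on the number $m$ of machines. We minimize the sum of completion times of preemptive jobs on identical machines, where all jobs are available at time zero and have size at least 1.

We give a randomized algorithm whose expected cost is always at most twice the optimum, which is the best guarantee possible without predictions. Its expected cost is at most $1+O(1/m)$ times the optimum when the predicted order of the jobs is correct. For any fixed $\varepsilon>0$, a $(2+\varepsilon)$-robust version also degrades linearly with the average prediction error.

The rate $1/m$ is optimal for every fixed robustness, although our constant is large. Randomization is necessary: for every $m$, no deterministic 2-robust algorithm has consistency below 2.

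## 1 Introduction

A scheduler often has to work with estimates of the processing times. If it follows them, it is optimal when they are right and may be arbitrarily bad when they are wrong. If it ignores them and runs Round Robin, it is 2-competitive, which is the best possible ratio without predictions [Motwani *et al.*, 1994]. An algorithm between these extremes is judged by its *consistency*, the competitive ratio on correct predictions, and its *robustness*, the ratio on arbitrary ones.

For $m$ identical machines, [Bampis *et al.*, 2022] give a share $\lambda$ of the time to the predicted schedule and the rest to Round Robin. Their Preferential Round Robin is $\frac1\lambda$-consistent and $\frac{2}{1-\lambda}$-robust. Neither quantity depends on $m$. Yet a large system could follow the predictions on almost all of its machines and test them on the remaining few. Do more machines make it cheaper to trust the predictions?

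**Problem formulation and Contributions.** There are $n$ jobs, all released at time zero, and $m$ identical machines. Job $j$ has a known predicted size $y_j$ and an actual size $x_j\ge1$, which is learned only when the job completes. Preemption and migration are free, and the objective is the sum of completion times. For a randomized algorithm we measure the expected cost on an instance fixed in advance.

We show that the best consistency of a 2-robust algorithm is

$$2\ \text{ without randomization,}\qquad\qquad 1+\Theta(1/m)\ \text{ with randomization.}$$

Thus, as $m$ grows, a randomized algorithm approaches perfect consistency while giving up nothing of the guarantee of Round Robin.

Our algorithm uses only the predicted order of the jobs. Let $\eta=\sum_j|x_j-y_j|$. For each $\varepsilon\in[0,1]$, it achieves a competitive ratio of at most

$$\min\Big\{2+\varepsilon,\ 1+O\Big(\frac1m+\frac{\Lambda\eta}{n}\Big)\Big\},\qquad\text{where }\Lambda=\min\Big\{\frac1\varepsilon,\Big\lceil\frac nm\Big\rceil\Big\}$$

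and $1/0=\infty$. The hidden constant is absolute but large, so the result is asymptotic in $m$.

The algorithm, given in Section 3, runs a few random jobs, called *scouts*, alongside the predicted schedule. A scout that turns out to be shorter than the jobs being executed is evidence that short jobs are being kept waiting. Round Robin is run only in proportion to this evidence. The evidence arrives late, since a scout takes time to finish. Roughly speaking, the delay is paid for by the gap of $\sum_jx_j$ that Round Robin leaves below twice the optimum. Section 4 contains the lower bounds.

**Related Work.** Time sharing is due to [Purohit *et al.*, 2018]. It was extended to multiple machines by [Bampis *et al.*, 2022] and by [Lindermayr and Megow, 2022], who also introduced the inversion error used below. Both extensions close by asking for better ways to combine algorithms. In a related signal model, [Benomar *et al.*, 2025] obtain consistency $1+\alpha$ with robustness $1+1/\alpha$, also on parallel machines. In all these guarantees, the robustness diverges as the consistency approaches its best value.

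On a single machine, [Wei and Zhang, 2020] proved the first lower bounds on the trade-off. [Li *et al.*, 2026] nearly determined the deterministic trade-off. [Benomar and Perchet, 2026] determined it exactly in the worst case over $n$, and gave a randomized algorithm with consistency $1+\delta$ and robustness $(3\delta)^{-1/2}+O(1)$. Like them, we split the cost by levels of elapsed time and apply Round Robin to the least advanced jobs. Our Theorem 10 carries the adversary of these works over to $m$ machines.

Testing predictions on sampled jobs goes back to [Im *et al.*, 2021] and [Eliáš *et al.*, 2024]. The closest result is in [Benomar *et al.*, 2025]. On one machine, they match the better of Round Robin and the predicted order up to an additive $O(n^{5/3}\max_jx_j)$. This removes the trade-off on instances whose largest job is small enough compared with the optimum. Our bounds have no such additive term and allow arbitrarily large jobs.

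## 2 Notations and Preliminaries

A schedule runs each job at a rate in $[0,1]$, and the rates sum to at most $m$. We number the jobs so that $y_1\le\dots\le y_n$, and write $P=\sum_jx_j$.

Following [Bampis *et al.*, 2022], job $j$ belongs to *group* $k(j)=\lceil(n-j+1)/m\rceil$. So group 1 holds the last $m$ jobs, and only the highest group can have fewer than $m$ jobs. Their algorithm SPPT($m$) gives each machine at most one job of each group and runs the higher groups first. Its cost is
$$\mathrm{SPPT}=\sum_jk(j)x_j .$$
The same rule applied to the actual sizes is optimal, even among preemptive schedules [McNaughton, 1959; Conway *et al.*, 1967].

Given a *level* $s\ge0$, a job is *big* if $x_j>s$ and *small* otherwise. Let $N(s)$ be the number of big jobs. Then $P=\int_0^\infty N(s)\,ds$ and
$$\mathrm{OPT}=\int_0^\infty\varphi(N(s))\,ds,\qquad\text{where }\ \varphi(N)=\sum_{h=1}^N\Big\lceil\frac hm\Big\rceil=\sum_{i\ge0}(N-im)^+ .$$
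We will use
$$\varphi(N)\ \ge\ \max\Big\{N,\ \ 2N-m,\ \ \tfrac12\Big(N+\frac{N^2}{m}\Big)\Big\}.\tag{1}$$
The last bound is convex in $N$ and equals $\varphi$ at the multiples of $m$, between which $\varphi$ is linear. Since $x_j\ge1$, it gives $\mathrm{OPT}\ge n^2/(2m)$.

The *inversion error* is $I=\sum_{i<j}(x_i-x_j)^+$. It is zero when the predicted order is correct.

**Lemma 1.** *We have $I\le n\eta$ and $\mathrm{SPPT}\le\mathrm{OPT}+n\eta/m$.*

*Proof.* For $i<j$ we have $(x_i-x_j)^+\le|x_i-y_i|+|x_j-y_j|$, which gives the first bound. Let $k^*(j)$ be the group of $j$ in the actual order. Since $k$ is optimal for the sizes $y$, we have $\sum_j(k(j)-k^*(j))y_j\le0$. Hence
$$\mathrm{SPPT}-\mathrm{OPT}\le\sum_j(k(j)-k^*(j))(x_j-y_j)\le n\eta/m.\qquad\square$$

## 3 Multiple Machines with Scouts

Until Theorem 8 we assume $m\ge m_0=40000$. The constants are chosen to keep the proofs short.

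### 3.1 Algorithm

**Blocks and scouts.** Cut each group $k\ge2$ into 80 *blocks* of consecutive jobs, each of size $g=\lfloor m/80\rfloor$ or $W=\lceil m/80\rceil$. An incomplete group is cut as if it were padded at the front. Thus only the block containing job 1 can have fewer than $g$ jobs.

Each block of group $k$ draws a *scout*, independently and uniformly, from the $(k-1)m$ jobs of groups $1,\dots,k-1$.

**Levels.** Each job has a level $v_j$, initially 0, which rises at the rate assigned to the job. Processing received as a scout does not count towards the level. A job is *active* while $v_j<x_j$, and $A(t)$ is the number of active jobs at time $t$.

**Definition 1.** *The* leader of a block at level $s$ *is its first job of size greater than $s$, if there is one. An active job $j$* is leading *if it is the leader of its block at level $v_j$.*

**Modes.** The algorithm has three modes.

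- **Trust.** Scan the active jobs in index order until the machines are used up. Each job gets one machine. A leading job gets a second machine, which runs the scout of its block. If only one machine is left for a leading job, the job and the scout each get rate $1/2$.
- **Round Robin.** If $p$ active jobs share the lowest level, run each of them at rate $\min\{1,m/p\}$.
- **Final.** Run the first $\min\{m,A(t)\}$ active jobs at rate 1.

**Switching.** The algorithm has a parameter $K>0$ and a counter $Z$, initially 0. It starts in trust mode. Whenever a job $j$ of a block rises in trust mode and $v_j$ is at least the size of that block's scout, $Z$ grows by $k(j)-1$ per unit of level gained by $j$.

Each time $Z$ reaches a new positive integer, the algorithm enters Round Robin mode. It stays there until $\int A(t)\,dt$ has increased by $K$, and then returns to trust mode. As soon as $A(t)\le3m/2$, it enters final mode permanently.

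A job may be requested several times at once, for example as the scout of two blocks. It is then run at the largest requested rate. Requests for a completed job become idle time. In both cases the levels evolve as specified above, so every job completes no later than it becomes inactive.

Let $F_{\rm tr}$, $F_{\rm rr}$ and $F_{\rm fin}$ be the integrals of $A(t)$ over the time spent in the three modes. Every Round Robin phase, except possibly the last, contributes exactly $K$. Hence the cost $\mathrm{ALG}$ satisfies
$$\mathrm{ALG}\le F_{\rm tr}+F_{\rm rr}+F_{\rm fin},\qquad\text{and}\qquad K(Z-1)\le F_{\rm rr}\le KZ.\tag{2}$$
Since $Z\le\mathrm{SPPT}$, there are finitely many phases and finitely many changes of rates.

**Example.** If the predicted order is correct, each scout is at least as long as every job of its block. Then $Z$ stays at 0 and Round Robin is never used. Suppose instead that $n\gg m$, the jobs of the highest group are huge, and all other jobs have size 1. The scouts of that group finish early, $Z$ starts to grow, and Round Robin begins to serve the short jobs.

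**Lemma 2.**
1. *If $i<j$ and $i$ is active, then $v_i\ge v_j$.*
2. *In Round Robin mode, at most $m$ active jobs are above the lowest level.*
3. *The algorithm can be executed without knowing the actual sizes in advance.*

*Proof.* (1) In every mode, if two active jobs have equal levels, the earlier one rises at least as fast as the later one.

(2) A job that rises in trust mode is among the first $m$ active jobs, and it remains so while it is active. All other active jobs have risen only in Round Robin mode, so they share a level. By part 1, this level is the lowest.

(3) Job $j$ has received at least $v_j$ units of processing, so we know whether it is active. We also know whether it is leading. Indeed, an earlier job $i$ of its block is either inactive, with known size, or active, with $x_i>v_i\ge v_j$.

It remains to compare $v_j$ with the size of the scout. Let $M$ be the highest level in the block, counting inactive jobs. We claim that, before final mode, the scout has either completed or received at least $M$ units of processing. This suffices, since $v_j\le M$.

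If $M$ rises in trust mode, the first active job of the block has level $M$ and is leading. It has the highest rate in the block, and the scout is run at that rate. If $M$ rises in Round Robin mode, then $M$ is the lowest level. By part 1 the scout is either inactive or at that level too, and in the latter case it is run at the same rate. $\square$

### 3.2 Consistency

We first show that a unit of machine time spent on behalf of job $j$ can be priced at $k(j)$.

**Lemma 3.** *In trust mode or final mode, let $\mu_j(t)$ be the number of machines given to job $j$, including the one for its scout. Then $A(t)\le\sum_jk(j)\mu_j(t)$.*

*Proof.* For each $i\ge0$, at least $(A(t)-im)^+$ active jobs lie in groups higher than $i$. They are served first, so together they get at least $\min\{m,(A(t)-im)^+\}$ machines. Summed over $i$, these lower bounds give $A(t)$, while each $\mu_j(t)$ is counted $k(j)$ times. $\square$

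The next lemma is purely combinatorial. Fix a level $s$, write $N=N(s)$, and let $j_1<\dots<j_N$ be the big jobs. Let $d_j$ be the number of small jobs in groups lower than $k(j)$. For $0\le a\le N$, put $p=N-a$ and
$$D=\frac1m\sum_{h\le a}d_{j_h}.$$
Thus $D$ measures the waiting that the first $a$ big jobs impose on small jobs. Let $\mathcal L$ be the set of leaders at level $s$ among $j_1,\dots,j_a$, and let $G=|\mathcal L|$.

**Lemma 4.** *We have*
$$\sum_{h\le a}k(j_h)\le a+\frac{N^2-p^2}{2m}+D,\qquad\quad\sum_{j\in\mathcal L}k(j)\le\frac{G\,(N+\min\{m,N\})}{m}+2D.\tag{3}$$
*Moreover, for every $X\ge a$,*
$$\frac{GX}{m}\le D+\frac{240}{m}\Big(X+\frac{X^2}{m}\Big).\tag{4}$$
*In particular,*
$$\frac{2GN}{m}\le D+\frac{1920}{m}\,\varphi(N).\tag{5}$$

*Proof.* The groups lower than that of $j_h$ hold $(k(j_h)-1)m$ jobs, of which at most $N-h$ are big. So $k(j_h)-1\le(N-h+d_{j_h})/m$. Summing over $h\le a$ gives the first bound in (3).

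A leader $j$ has $1\le k(j)-1\le(N+d_j)/m$. This implies $1\le(\min\{m,N\}+d_j)/m$. Adding this to the bound on $k(j)-1$ and summing over $\mathcal L$ gives the second bound in (3).

For (4), number the leaders $1,\dots,G$ in index order. The blocks of leaders $l+80,\dots,G-1$ lie in lower groups than leader $l$. Each has at least $g$ jobs, and together they contain at most $a$ big jobs. So the value $d_j$ of leader $l$ is at least
$$g(G-l-80)-a=g(\tau+1-l),\qquad\text{where }\tau=G-81-a/g .$$
If $\tau>0$, it follows that $mD\ge g\sum_{l\ge1}(\tau+1-l)^+\ge g\tau^2/2$. As $g\ge m/160$, in all cases
$$G\le81+160a/m+\sqrt{320D}.$$
Multiply by $X/m$ and use $\sqrt{320D}\,X/m\le D+80X^2/m^2$ to obtain (4). Taking $X=2N$ and applying (1) gives (5). $\square$

**Lemma 5.** *We have $\ \mathbb E[\mathrm{ALG}]\le\mathrm{SPPT}+\frac{1920}{m}\mathrm{OPT}+(K+3)\frac Im$.*

*Proof.* Raising job $j$ from level $s$ to $s+ds$ takes machine time $ds$. A further $ds$ is spent on the scout if this happens in trust mode and $j$ is a leader at level $s$. We apply Lemma 3, and then (3) and (5) with $a=N(s)$:
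$$F_{\rm tr}+F_{\rm fin}\le\mathrm{SPPT}+\int_0^\infty\sum_{j\in\mathcal L}k(j)\,ds\le\mathrm{SPPT}+\frac{1920}{m}\mathrm{OPT}+3\int_0^\infty D\,ds .$$
A pair $i<j$ contributes to $mD$ only at levels $x_j\le s<x_i$. Hence $\int D\,ds\le I/m$.

A job $j$ whose block has scout $\sigma$ adds at most $(k(j)-1)(x_j-x_\sigma)^+$ to $Z$. Since $\sigma$ is uniform over $(k(j)-1)m$ later jobs, $\mathbb E[Z]\le I/m$. The lemma follows from (2). $\square$

### 3.3 Robustness

We account for the cost level by level, ignoring the finitely many levels held by some job when the rates or the mode change. Each big job crosses any other level $s$ at a single moment. By Lemma 2, the big jobs cross it in index order.

If one of them crosses $s$ in Round Robin mode, then $s$ is the lowest level, so all big jobs that have not yet crossed it do so together. Therefore the jobs crossing $s$ in trust mode form a prefix $j_1,\dots,j_a$. From now on $p$, $D$, $\mathcal L$ and $G$ refer to this value of $a$, which is random.

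There are two possibilities for the other $p$ big jobs. In each we define a bound $\rho$ on their cost per unit of level.

- They cross in final mode, or $p=0$. In final mode $A(t)\le\frac32\min\{m,A(t)\}$, so we put $\rho=3p/2$.
- They cross together in Round Robin mode. Let $a'$ be the number of jobs among $j_1,\dots,j_a$ that are still active then. At that moment $A(t)=p+a'>3m/2$, and $a'\le m$ by Lemma 2. The cost per unit of level is $\rho=(p+a')\max\{1,p/m\}$.

By (2) and Lemma 3,
$$\mathrm{ALG}\le\int_0^\infty f(s)\,ds,\qquad\text{where }\ f(s)=\sum_{h\le a}k(j_h)+\sum_{j\in\mathcal L}k(j)+\rho .\tag{6}$$
In the second possibility $N>m$, so $\rho\le N^2/m$. With (1), this gives
$$F_{\rm rr}\le\min\{2\,\mathrm{OPT},\ nP/m\}.\tag{7}$$

The analysis now has two steps. Step I shows that, apart from a multiple of $D$, each level costs noticeably less than $2\varphi(N)$. Step II shows that $D$ cannot be large in expectation without the scouts noticing.

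#### Step I: The cost of one level

**Lemma 6.** *For every choice of scouts, $f(s)\le2\varphi(N)-N/5+4D$.*

*Proof.* By (3), $f(s)\le T+Q+3D$, where
$$T=a+\frac{N^2-p^2}{2m}+\rho,\qquad Q=\frac{G(N+\min\{m,N\})}{m}.$$
We must show that $T+Q\le2\varphi(N)-N/5+D$. By (5) and $m\ge m_0$, we have $Q\le D+\varphi(N)/20$. Since $\varphi(N)\ge N$, it is enough in Cases 1 and 2 to prove $T\le\frac74\varphi(N)$.

**Case 1: $\rho=3p/2$.** Here $T=N+\frac{N^2}{2m}+\frac{p(m-p)}{2m}$, and the last term is at most $m/8$.

- If $N\le m/2$, then $p(m-p)\le N(m-N)$, so $T\le\frac32N$.
- If $m/2\le N\le m$, then $T\le N+\frac N2+\frac m8\le\frac74N$.
- If $N\ge m$, then $T\le N+\frac{5N^2}{8m}\le\frac78\big(N+\frac{N^2}m\big)$.

In each range, (1) gives $T\le\frac74\varphi(N)$.

**Case 2: Round Robin with $p<m$.** From $p+a'>3m/2$ and $a'\le m$ we get $p>m/2$ and $\nu:=N/m>3/2$. Also $\rho\le p+m$. Hence $T/m\le\psi:=\nu+\nu^2/2+7/8$. Now
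$$\tfrac74(2\nu-1)-\psi=\tfrac12\big(\nu-\tfrac32\big)\big(\tfrac72-\nu\big),\qquad\tfrac78(\nu+\nu^2)-\psi=\tfrac18(3\nu^2-\nu-7).$$
The first expression is non-negative for $3/2\le\nu\le2$, and the second for $\nu\ge2$. Again (1) gives $T\le\frac74\varphi(N)$.

**Case 3: Round Robin with $p\ge m$.** Substituting $\rho=p(p+a')/m$ and $N=a+p$ gives
$$T=N+\frac{N^2}{m}-p-\frac{a^2}{2m}-\frac{p(a-a')}{m}.$$

Consider the members of $\mathcal L$ among the $a'$ jobs that are still active. When the last of them crossed $s$, each of the others was active at a level of at least $s$. Each of the others was therefore leading and held two machines. So there are at most $(m+1)/2$ such jobs, and
$$G\le a-a'+\frac{m+1}2 .$$

Write $Q=Gp/m+G(a+m)/m$ and $H=p+a^2/m$. For $X=a+m$ we have
$$X+\frac{X^2}m=2m+3a+\frac{a^2}m\le\frac72H,$$
using $2a\le m+a^2/m$ and $m\le p$. By (4),
$$Q\le\frac{p(a-a')}{m}+\frac p2+\frac{p}{2m}+D+\frac{840}{m}H .$$
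Adding $T$ and using (1), we get
$$T+Q\le2\varphi(N)-\Big(\frac12-\frac{841}{m}\Big)H+D .$$
Finally $H\ge p+a-m/4\ge3N/4$, so the subtracted term is at least $N/5$. $\square$

#### Step II: What the scouts miss

Let $z(s)$ be the sum of $k(j_h)-1$ over those $h\le a$ for which $j_h$ lies in a block with a small scout. By the definition of the counter, $Z=\int z(s)\,ds$.

For a fixed $a$, we would have $\mathbb E[z(s)]=D$. However, $a$ depends on the scouts. We therefore bound all prefixes at once, using a standard exponential potential for a random walk with negative drift.

**Lemma 7.** *We have $\ \mathbb E[D]\le7\,\mathbb E[z(s)]+2WN/m$.*

*Proof.* Jobs of group 1 contribute to neither $D$ nor $z(s)$. Number the blocks that contain big jobs $r=1,2,\dots$ in index order. For block $r$, define the following quantities.

- $W_r\le W$ is its number of big jobs.
- $u_r=k-1$, where $k$ is its group. The sequence $u_r$ is non-increasing.
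- $\pi_r$ is the probability that its scout is small.

The lower groups contain $(1-\pi_r)u_rm$ big jobs, so $(1-\pi_r)u_r\le N/m$.

A job of block $r$ that belongs to $j_1,\dots,j_a$ adds $u_r\pi_r$ to $D$. Its contribution to $D-7z(s)$ is thus $u_r\pi_r$ if the scout is big, and at most $-6u_r$ otherwise. Define a walk with $S_0=0$ and independent steps
$$S_r-S_{r-1}=\begin{cases}W_ru_r\pi_r&\text{if the scout of block $r$ is big,}\\-6W_ru_r&\text{otherwise.}\end{cases}$$
Within a block the contributions have the same sign. Hence $D-7z(s)\le\max_{r\ge0}S_r$, whatever the value of $a$.

Let $M_r=\max_{0\le l\le r}S_l$ and $B=WN/m$. Put $\Phi_0=2B$ and
$$\Phi_r=M_r+2B\exp\Big(-\frac{M_r-S_r}{4Wu_r}\Big).$$
We show that $\Phi$ is a supermartingale. This gives $\mathbb E[\max_rS_r]\le2B$, and with it the lemma.

Condition on the first $r-1$ steps. Write $\pi=\pi_r$, $\alpha=W_r/W\le1$ and $\theta=(M_{r-1}-S_{r-1})/(Wu_r)$. Since $\alpha\pi\le1$,
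$$\mathbb E[M_r-M_{r-1}]=(1-\pi)Wu_r(\alpha\pi-\theta)^+\le B\alpha\pi(1-\theta)^+\le B\alpha\pi e^{-\theta/4}.$$
The expectation of the exponential in $\Phi_r$ is at most
$$e^{-\theta/4}\big[(1-\pi)e^{\alpha\pi/4}+\pi e^{-3\alpha/2}\big].$$
With $w=\alpha\pi/4\le\pi$, we have $(1-\pi)(e^w-1)\le(1-\pi)\frac w{1-w}\le w$. By convexity, $e^{-3\alpha/2}\le1-3\alpha/4$ on $[0,1]$. The bracket is therefore at most $1-\alpha\pi/2$. Altogether,
$$\mathbb E[\Phi_r]\le M_{r-1}+2Be^{-\theta/4}\le\Phi_{r-1},$$
where for $r\ge2$ the last step uses $u_r\le u_{r-1}$. $\square$

### 3.4 A Preferential Algorithm

**Theorem 8.** *There is an absolute constant $c$ with the following property. For every $m\ge1$ and $\varepsilon\in[0,1]$, a randomized non-clairvoyant algorithm that uses only the predicted order achieves*
$$\mathbb E[\mathrm{ALG}]\le\min\Big\{(2+\varepsilon)\,\mathrm{OPT},\ \ \mathrm{SPPT}+\frac cm\,\mathrm{OPT}+\frac{c\Lambda}{m}\,I\Big\},$$
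*where $\Lambda=\min\{1/\varepsilon,\lceil n/m\rceil\}$. Its competitive ratio is at most $\min\{2+\varepsilon,\ 1+\frac cm+\frac{c\Lambda\eta}{n}\}$. In particular, for $\varepsilon=0$ it is $2$-robust and $(1+\frac cm)$-consistent.*

*Proof.* Take $c=m_0$. If $m<m_0$, ordinary Round Robin satisfies all the bounds, because it is 2-competitive on identical machines [Motwani *et al.*, 1994]. Otherwise, run the algorithm of Section 3.1 with $K=1120\Lambda$.

The second bound on the cost follows from Lemma 5. Its form in terms of $\eta$ follows from Lemmas 5 and 1 together with $\mathrm{OPT}\ge n^2/(2m)$.

For the first bound, combine (6) with Lemmas 6 and 7. Since $8W/m\le3/20$,
$$\mathbb E[\mathrm{ALG}]\le2\,\mathrm{OPT}-\frac P{20}+28\,\mathbb E[Z].$$
If $n\le3m/2$, then $Z=0$ and we are done. Otherwise $P\ge n\ge1120$, and (2) gives $28Z\le F_{\rm rr}/(40\Lambda)+P/40$. Thus
$$\mathbb E[\mathrm{ALG}]\le2\,\mathrm{OPT}+\frac1{40}\Big(\frac{\mathbb E[F_{\rm rr}]}{\Lambda}-P\Big).$$
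By (7), the last term is at most $0$ if $\Lambda=\lceil n/m\rceil$, and at most $\varepsilon\,\mathrm{OPT}$ if $\Lambda=1/\varepsilon$. $\square$

## 4 Lower Bounds

The bounds of this section hold even for algorithms that use the predicted sizes and not only their order.

### 4.1 Any Fixed Robustness

**Theorem 9.** *Let $m\ge1$, $R\ge2$ and $q=\lfloor4R\rfloor+1$. Every $R$-robust randomized algorithm has consistency greater than $1+\frac1{2mq^4}$. Every $R$-robust deterministic algorithm has consistency greater than $1+\frac1{q^3}$.*

*Proof.* Let $L=q^2$. There are $m$ *short* jobs of predicted size $L$ and $(q-1)m$ *long* jobs of predicted size $2L$. Suppose first that the predictions are correct. Then $\mathrm{OPT}=\sum_{i=1}^q(2i-1)mL=q^2mL$, and no job completes before time $L$. Let $e_j$ be the processing that job $j$ receives by time $L$, and let $V$ be the sum of the $e_j$ over the long jobs.

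A short job completes no earlier than $2L-e_j$, and a long job no earlier than $2L$. So the $m$ earliest completion times sum to at least $2mL-(mL-V)=mL+V$.

For $i\ge2$, consider the first $im$ jobs to complete. Their total size is at least $(2i-1)mL$. At any time, the number of machines they use is at most the number of unfinished jobs among the last $m$ of them. So the completion times of those last $m$ jobs sum to at least $(2i-1)mL$.

The total cost is therefore at least $\mathrm{OPT}+V$. Consistency $1+\delta$ then forces $\mathbb E[V]\le\delta q^2mL=\delta mq^4$.

*Randomized algorithms.* If $\delta\le1/(2mq^4)$, then $V<1$ with probability at least $1/2$. Change the actual size of every long job to 1. The optimum becomes at most $mL+mq^2=2mL$. Whenever $V<1$, the run is unchanged until time $L$, so it costs at least $qmL$. The ratio is at least $q/4>R$.

*Deterministic algorithms.* If $\delta\le q^{-3}$, change the actual size of each long job to $e_j+1$. The run is unchanged until time $L$ and costs at least $qmL$. Scheduling the short jobs last shows that the optimum is at most $mL+q(V+qm)\le3mL$. The ratio is at least $q/3>R$. $\square$

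### 4.2 Deterministic Algorithms with Robustness 2

**Theorem 10.** *For every $m\ge1$, every deterministic $2$-robust algorithm has consistency at least $2$.*

*Proof.* Take $n$ jobs, all with predicted and actual size $L=n^2$. Let $C_1\le\dots\le C_n$ be their completion times.

Fix $i$, and let $e_j$ be the processing that job $j$ receives by time $C_i$. Form a new instance in which the first $i$ jobs to complete keep size $L$, and every other job has size $\min\{L,e_j+1\}$. The run is unchanged until time $C_i$, so it costs at least
$$C_1+\dots+C_i+(n-i)C_i .$$

To bound the new optimum, place the $i$ jobs last and the others in random order before them. The $h$-th job from the end is counted $\lceil h/m\rceil\le1+(h-1)/m$ times. The values $e_j$ of the other jobs sum to at most $mC_i-iL$, and the added units cost at most $n^2\le C_i$. Hence
$$2\,\mathrm{OPT}\le\Big(\frac{i^2}m+2i\Big)L+(n+i+2m)\Big(C_i-\frac{iL}m\Big)+2C_i=(n+i+2m+2)\,C_i-\frac{niL}m .$$
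With $b=m+1$, robustness 2 therefore requires
$$C_1+\dots+C_i+\frac{niL}m\le2(i+b)\,C_i .$$

Write $C_i=(1-\delta_i)nL/m$ and $U_i=2b+\delta_1+\dots+\delta_i$. The condition becomes $\delta_i\le U_i/(2(i+b))$. Since $U_i=U_{i-1}+\delta_i$, we get
$$U_i\le\frac{2(i+b)}{2(i+b)-1}\,U_{i-1},\qquad\text{where}\quad\frac{2(i+b)}{2(i+b)-1}\le\sqrt{\frac{i+b}{i+b-1}} .$$
By induction from $U_0=2b$, we have $U_i\le2\sqrt{b(i+b)}$, and so $\delta_i\le\sqrt{b/(i+b)}$.

As $n\to\infty$, the cost on the correctly predicted instance is thus at least $(1-o(1))\,n^2L/m$. Its optimum is $(1+o(1))\,n^2L/(2m)$. $\square$

Round Robin attains the bound of Theorem 10. Together with Theorems 8 and 9, this answers our question.

**Corollary 11.** *For every fixed $R\ge2$, the best consistency of an $R$-robust randomized algorithm on $m$ machines is $1+\Theta(1/m)$. For deterministic algorithms it is bounded away from 1 uniformly in $m$, and for $R=2$ it equals 2.*

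## 5 Conclusion

With a common release date, the conflict between consistency and robustness fades at rate $1/m$, provided that the algorithm is randomized. The gain comes from letting sampled evidence, rather than a fixed parameter, decide how much time Round Robin receives.

Three questions remain open. Our constants are far apart, and the best consistency at robustness 2 is not determined here for moderate $m$. At robustness exactly 2, our error term carries a factor $\lceil n/m\rceil$, and we do not know whether it can be removed. Finally, the analysis relies on the jobs keeping one fixed order, so it does not cover scheduling by remaining predicted time with release dates.

## References

[Bampis *et al.*, 2022] E. Bampis, K. Dogeas, A. Kononov, G. Lucarelli, and F. Pascual. Scheduling with untrusted predictions. In *IJCAI*, 2022.

[Benomar and Perchet, 2026] Z. Benomar and V. Perchet. Pareto-optimal non-clairvoyant scheduling with predictions. arXiv:2610.32503, 2026.

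[Benomar *et al.*, 2025] Z. Benomar, R. Cosson, A. Lindermayr, and J. Schlöter. Non-clairvoyant scheduling with progress bars. arXiv:2509.19662, 2025.

[Conway *et al.*, 1967] R. W. Conway, W. L. Maxwell, and L. W. Miller. *Theory of Scheduling*. Addison-Wesley, 1967.

[Eliáš *et al.*, 2024] M. Eliáš, H. Kaplan, Y. Mansour, and S. Moran. Learning-augmented algorithms with explicit predictors. arXiv:2403.07413, 2024.

[Im *et al.*, 2021] S. Im, R. Kumar, M. Montazer Qaem, and M. Purohit. Non-clairvoyant scheduling with predictions. In *SPAA*, pages 285–294, 2021.

[Li *et al.*, 2026] S. Li, N. Christianson, and T. Li. Near-optimal consistency-robustness bounds for non-clairvoyant scheduling. arXiv:2610.29037, 2026.

[Lindermayr and Megow, 2022] A. Lindermayr and N. Megow. Permutation predictions for non-clairvoyant scheduling. In *SPAA*, 2022.

[McNaughton, 1959] R. McNaughton. Scheduling with deadlines and loss functions. *Management Science*, 6(1):1–12, 1959.

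[Motwani *et al.*, 1994] R. Motwani, S. Phillips, and E. Torng. Non-clairvoyant scheduling. *Theor. Comput. Sci.*, 130(1):17–47, 1994.

[Purohit *et al.*, 2018] M. Purohit, Z. Svitkina, and R. Kumar. Improving online algorithms via ML predictions. In *NeurIPS*, pages 9684–9693, 2018.

[Wei and Zhang, 2020] A. Wei and F. Zhang. Optimal robustness-consistency trade-offs for learning-augmented online algorithms. In *NeurIPS*, 2020.
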